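\documentclass[a4paper,UKenglish]{lipics-v2019}

\title{Exact covering of semi-uncrossable set families with few cores}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Exact covering of semi-uncrossable set families with few cores}
\authorrunning{Claude}
\Copyright{Claude}
\nolinenumbers
\keywords{semi-uncrossable set family, fixed parameter tractability, connectivity augmentation}

\newcommand{\sem}{\setminus}
\newcommand{\subs}{\subseteq}
\newcommand{\empt}{\emptyset}
\newcommand{\FF}{{\cal F}}
\newcommand{\EE}{{\cal E}}
\newcommand{\LL}{{\cal L}}
\newcommand{\PP}{{\cal P}}
\newcommand{\sfec}{{\sc Set Family Edge Cover}}
\newcommand{\sna}{{\sc Steiner Network Augmentation}}

\begin{document}
\maketitle

\begin{abstract}
A set family $\FF$ is {\bf semi-uncrossable} if for all $A,B\in\FF$ it contains either both differences of $A$ and $B$, or their intersection together with their union or a difference. Nutov showed that the primal-dual algorithm covers such a family by an edge set of at most twice the optimal cost. If $\FF$ has a single {\bf core} (inclusion minimal member), his analysis gives an optimal cover. We ask whether an optimal cover can still be found when there are a few cores.

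We show that it can, under the usual assumption that the cores of residual families are computable in polynomial time. For $\tau$ cores, our algorithm is deterministic and its running time is $2^{O(\tau\log\tau)}$ times a polynomial. To our knowledge this is new even for uncrossable families. The same bound holds for a union of semi-uncrossable families of which at most one lacks the disjointness property, where $\tau$ is their total number of cores. This restriction cannot be dropped, as covering two uncrossable families with two cores each is NP-hard. As an application, increasing by one, at minimum cost, the edge-connectivity of prescribed node pairs in an arbitrary graph is fixed parameter tractable in the number of terminals, and also in the number of new edges, however large the connectivities are.
\end{abstract}

\section{Introduction}\label{s:intro}

Let $G=(V,E)$ be a graph. An edge {\bf covers} a set $S\subs V$ if exactly one of its ends is in $S$. We write $d_J(S)$ for the number of edges of $J$ that cover $S$, and call $J$ a {\bf cover} of a set family $\FF$ if $d_J(S)\ge1$ for all $S\in\FF$. We study exact algorithms for the following problem.

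\begin{center}
\fbox{\begin{minipage}{0.96\textwidth}\noindent
\underline{\sfec}\\
{\em Input:} A graph $G=(V,E)$, edge costs $c_e\ge0$, and a family $\FF$ of non-empty subsets of $V$.\\
{\em Output:} A cheapest cover $J\subs E$ of $\FF$, if there is one.
\end{minipage}}
\end{center}

The inclusion minimal members of $\FF$ are its {\bf cores}. The {\bf residual family} $\FF^I$ consists of the members of $\FF$ that no edge of $I$ covers. As in \cite{WGMV,N}, families are given by a {\bf core oracle}: for any set $I$ of node pairs, not necessarily edges of $G$, it returns the cores of $\FF^I$ in polynomial time. We denote the input size by $N$. A family $\FF$ is:
\begin{itemize}
\item {\bf symmetric} if it is closed under complements;
\item {\bf monotone} if it is closed under taking non-empty subsets;
\item {\bf disjointness compliable} if, whenever a member is partitioned into two sets, at least one of them is a member (the {\em disjointness property});
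\item {\bf proper} if it is symmetric and disjointness compliable;
\item {\bf uncrossable} if any $A,B\in\FF$ satisfy $A\cap B,A\cup B\in\FF$ or $A\sem B,B\sem A\in\FF$.
\end{itemize}

The primal-dual method gives ratio $2$ for proper families \cite{GW} and for uncrossable families \cite{WGMV}. Nutov \cite{N} extended this ratio to the following larger class.

\begin{definition}[\cite{N}]
A family $\FF$ is {\bf semi-uncrossable} if any $A,B\in\FF$ satisfy at least one of the following:
\begin{itemize}
\item $A\sem B,B\sem A\in\FF$;
\item $A\cap B\in\FF$, and $\FF$ contains at least one of $A\cup B,A\sem B,B\sem A$.
\end{itemize}
\end{definition}

The main lemma of \cite{N} states that in an inclusion minimal cover of a semi-uncrossable family with $\tau\ge 1$ cores, the degrees of the cores sum to at most $2\tau-1$. For $\tau=1$ it follows that the primal-dual algorithm is exact. What about two cores, or any fixed number? In {\sc Steiner Tree} the cores are the terminals, and the algorithm of Dreyfus and Wagner \cite{DW} finds an optimum in time $3^\tau N^{O(1)}$. We therefore ask whether semi-uncrossability alone makes the problem fixed parameter tractable (FPT) in $\tau$.

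The usual dynamic programs solve the problem for subsets of the cores and then take unions of the solutions. Already for very small families such a union need not be feasible.

\medskip\noindent
{\bf Example 1.} Let $V=\{x,y,z,r\}$ and $\FF=\{\{x\},\{y\},\{x,y\},\{x,y,z\}\}$. This family is uncrossable and disjointness compliable, and its cores are $\{x\}$ and $\{y\}$. The edge $xz$ puts $x$ into a connected component that is not in $\FF$, and the edge $yz$ does the same for $y$. Together they leave $\{x,y,z\}$ uncovered.

\medskip

In general there may be a separate constraint for each of the $2^\tau-1$ non-empty sets of cores, and these constraints interact through the nodes outside the cores. Nevertheless, the answer is positive.

\begin{theorem}\label{t:main}
{\sfec} with a semi-uncrossable family that has $\tau$ cores and is given by a core oracle can be solved exactly in deterministic time $2^{O(\tau\log\tau)}N^{O(1)}$.
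\end{theorem}

The earlier results of this kind that we know of concern special uncrossable families. Nutov and Vaknin \cite{NV} solve proper families in time $3^\tau N^{O(1)}$. For disjointness compliable families they obtain in the same time an approximation, under a merging condition that fails in Example~1. Marx and V\'egh \cite{MV} cover the minimum cuts of a graph by a cheapest set of at most $p$ edges in time $2^{O(p\log p)}N^{O(1)}$, and Basavaraju et al.\ \cite{BFG} improved this to $9^pN^{O(1)}$. Nutov \cite{Npar} obtained time $3^\tau N^{O(1)}$ for intersecting families, in which any two members that meet have their intersection and union in the family; his result holds also for bisets. These algorithms are faster than ours on their classes, but they do not apply to general uncrossable families.

The second theme of \cite{N} is {\bf combinations} of problems, where a single edge set has to cover the union of several families. The union of two semi-uncrossable families is shown there to be semi-uncrossable if one of them is monotone, or if one is proper and the other is disjointness compliable. For the other pairs of these properties it need not be. Exact solvability turns out to reach further. We prove the following, which contains Theorem~\ref{t:main} as the case $\ell=0$.

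\begin{theorem}\label{t:comb}
Let $\FF_0,\FF_1,\dots,\FF_\ell$ be semi-uncrossable families on $V$, each given by a core oracle, where $\FF_1,\dots,\FF_\ell$ are disjointness compliable. Let $\tau$ be the sum of their numbers of cores. Given an integer $p$, in deterministic time $2^{O(\tau\log\tau)}N^{O(1)}$ we can find a cheapest cover of $\FF_0\cup\dots\cup\FF_\ell$ among those with at most $p$ edges, or determine that there is none.
\end{theorem}

A simple reduction shows that we cannot allow a second family without the disjointness property.

\begin{theorem}\label{t:hard}
{\sfec} is NP-hard for the union of two symmetric uncrossable families with two cores each, even with unit costs and polynomial time core oracles.
\end{theorem}

Monotone families are disjointness compliable, so these two theorems decide all ten combinations considered in \cite{N}; see Table~\ref{tbl}. Four of the ten may fail to be semi-uncrossable, but only one is hard for a bounded number of cores.

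\begin{table}[htbp]
\begin{center}
\begin{tabular}{|c|c|c|c|c|}\hline
 & d & s & m & d,s\\\hline
d & FPT$^\dagger$ & FPT$^\dagger$ & FPT & FPT\\\hline
s & & NP-hard for $\tau=4$\,$^\dagger$ & FPT & FPT$^\dagger$\\\hline
m & & & FPT & FPT\\\hline
d,s & & & & FPT\\\hline
\end{tabular}
\end{center}
\caption{Covering the union of two semi-uncrossable families, parameterized by their total number $\tau$ of cores. The letters d, s, m denote disjointness compliable, symmetric and monotone families. A dagger marks the cases in which the union need not be semi-uncrossable \cite{N}.}
\label{tbl}
\end{table}

The proof of Theorem~\ref{t:comb} has three ingredients.
\begin{itemize}
\item Every cover can be arranged as a forest in a layered graph. There are $O(\tau)$ layers, and they record the order in which the cores merge.
\item The constraints on sets of cores can be replaced by {\em parity tests}, which ask whether a certain number of laminar families is odd. This is the main new step. Checking the constraints directly would expand into as many as $2^{2^\tau}$ terms, while the tests expand into $2^{O(\tau\log\tau)}$.
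\item A cheap subgraph that passes the tests is found by a recursion in the style of \cite{DW}, whose tables are pruned by the rank-based method of Bodlaender, Cygan, Kratsch and Nederlof \cite{BCKN}.
\end{itemize}
Cancelling infeasible solutions modulo $2$ is familiar from the Cut\&Count technique \cite{CNP}, though the objects counted there are different.

Section~\ref{s:app} gives applications and proves Theorem~\ref{t:hard}. Theorem~\ref{t:comb} is proved in Section~\ref{s:main}.

\section{Applications}\label{s:app}

The cores of a semi-uncrossable family are pairwise disjoint (see \cite{N} or Section~\ref{s:main}), and an edge covers at most two of them. So there is no cover with $p$ edges unless $\tau\le2p$, and Theorem~\ref{t:comb} gives the following.

\begin{corollary}\label{c:p}
For a semi-uncrossable family given by a core oracle, a cheapest cover with at most $p$ edges can be found, if one exists, in time $2^{O(p\log p)}N^{O(1)}$.
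\end{corollary}

Let $\lambda_{G_0}(u,v)$ denote the edge-connectivity between $u$ and $v$ in a graph $G_0$. The next problem is a basic source of uncrossable families that need not be proper or intersecting.

\begin{center}
\fbox{\begin{minipage}{0.96\textwidth}\noindent
\underline{\sna} ({\sc SNA})\\
Given also a graph $G_0$ on $V$ and a set $D$ of node pairs, find a cheapest $J\subs E$ whose addition to $G_0$ increases the edge-connectivity of every pair in $D$.\\
{\em Set family:} all $S$ that separate some pair $uv\in D$ and have $d_{G_0}(S)=\lambda_{G_0}(u,v)$. This family is symmetric and uncrossable \cite{WGMV,N}.
\end{minipage}}
\end{center}

The core oracle is standard. For each $uv\in D$ whose connectivity is not increased by $I$, compute the minimal $u$-side and the minimal $v$-side of a minimum $uv$-cut in $G_0\cup I$, and return the minimal sets among all these. Every core contains a node of a pair in $D$. Hence:

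\begin{corollary}\label{c:sna}
{\sc SNA} can be solved in time $2^{O(q\log q)}N^{O(1)}$, where $q$ is the number of nodes that appear in $D$. A cheapest solution with at most $p$ new edges can be found, if one exists, in time $2^{O(p\log p)}N^{O(1)}$.
\end{corollary}

Here $G_0$ is arbitrary, and different pairs may have different and unbounded connectivities. In comparison, the results of \cite{MV,BFG}, and the recent one of Korhonen and Thorup \cite{KT} for arbitrary increases, require the same connectivity between all pairs of nodes. The algorithm of Feldmann, Mukherjee and van Leeuwen \cite{FML} allows non-uniform requirements, but its parameter counts all the edges of the network, so it would count the edges used from $G_0$ as well.

The families of {\sc Steiner Forest}, {\sc $T$-Join}, {\sc Point-to-Point Connection} with total charge zero, and {\sc $(T,k)$-Constrained Forest} are uncrossable and disjointness compliable \cite{N}. In the last problem each component must have either no node of $T$ or at least $k$ of them. In all four, the cores of a residual family are the connected components that belong to the family, and the cores of the family itself are single terminals. By Theorem~\ref{t:comb}, any number of instances of these problems, together with one instance of {\sc SNA}, can be solved simultaneously in time FPT in the sum of their numbers of terminals. Two instances of {\sc SNA} with different graphs $G_0$ behave differently.

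\begin{proof}[Proof of Theorem~\ref{t:hard}]
Consider a {\sc 3-SAT} formula with $n$ variables and $m$ clauses, in which every literal occurs at most $k$ times. Let $E$ have $k$ elements of cost $1$ for each literal: one for each occurrence, and the rest dummies. Define two multigraphs with edge set $E$.
\begin{itemize}
\item $H_1$ has nodes $s_1=w_0,w_1,\dots,w_n=t_1$. The nodes $w_{j-1},w_j$ are joined by two internally disjoint paths of length $k$, formed by the elements of the two literals of the $j$th variable.
\item $H_2$ has nodes $s_2=z_0,z_1,\dots,z_m=t_2$. The occurrences in the $j$th clause are parallel edges $z_{j-1}z_j$, and each dummy is a separate component.
\end{itemize}
A set $J$ of at most $nk$ elements that contains an $s_1t_1$-path in $H_1$ consists of the elements of exactly one literal of each variable. It contains an $s_2t_2$-path in $H_2$ if and only if these literals satisfy the formula.

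Let $G=(V,E)$ be a perfect matching, and for $i=1,2$ map the two ends of each edge of $G$ to its two ends in $H_i$. Let $G_i$ join two nodes of $V$ when they are mapped to the same node of $H_i$, and let $u_i,v_i\in V$ be mapped to $s_i,t_i$. The {\sc SNA} family of $G_i$ and the single pair $u_iv_i$ has two cores, namely the components of $u_i$ and $v_i$ in $G_i$. It is covered by $J$ if and only if $J$ contains an $s_it_i$-path in $H_i$. Thus the union of the two families has a cover of cost at most $nk$ if and only if the formula is satisfiable.
\end{proof}

\section{Proof of Theorem~\ref{t:comb}}\label{s:main}

We say that $S$ {\bf splits} a set $K$ if $K$ meets both $S$ and $V\sem S$. A family is {\bf laminar} if any two of its members are disjoint or nested. The empty family is laminar.

\medskip\noindent
{\bf Members with given terminals.}
We start with a single semi-uncrossable family $\FF$. By the definition,
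\begin{equation}\label{e:P}
A\cap B\in\FF\ \mbox{ or }\ A\sem B\in\FF\qquad\mbox{for all }A,B\in\FF .
\end{equation}
Taking $A$ to be a core, we see that no member splits a core, so the cores are pairwise disjoint. Choose one node from each core, call these nodes {\bf terminals}, and let $T$ be their set. Every member of $\FF$ contains a terminal. For $X\subs V$ let
$$
\FF(X)=\{S\in\FF: S\cap T=X\cap T\} .
$$
If $A,B\in\FF(X)$ then $A\sem B$ and $B\sem A$ have no terminal and so are not members. Semi-uncrossability then gives $A\cap B,A\cup B\in\FF(X)$. Let $M(X)$ be the largest member of $\FF(X)$, with $M(X)=\empt$ if $\FF(X)$ is empty. For $u\in M(X)$ let $C(X,u)$ be the smallest member of $\FF(X)$ that contains $u$.

\begin{lemma}\label{l:closure}
The sets $M(X)$ and $C(X,u)$ can be computed in polynomial time. If $u\in M(X)$ and $S\in\FF$ does not split $X\cup\{u\}$, then $S$ does not split $C(X,u)$.
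\end{lemma}
\begin{proof}
Assume $X\cap T\ne\empt$, as otherwise $M(X)=\empt$. For $u\in V$ let $I$ be a star on $(X\cap T)\cup\{u\}$. Suppose that $u\in M(X)$ and let $W=C(X,u)$. Then $W\in\FF^I$. A member of $\FF^I$ inside $W$ contains a node of $X\cap T$, hence all of $(X\cap T)\cup\{u\}$, hence equals $W$. So $W$ is a core of $\FF^I$. Conversely, a core of $\FF^I$ that lies in $\FF(X)$ contains $u$, and thus equals $C(X,u)$. One oracle call therefore decides whether $u\in M(X)$ and, if so, finds $C(X,u)$.

For the second statement, one of the two sets $W\cap S$ and $W\sem S$ contains $(X\cap T)\cup\{u\}$. The other has no terminal and is not a member. By (\ref{e:P}) the first is a member, and it equals $W$ by minimality.
\end{proof}

\noindent
{\bf Two parity tests.}
The following counting lemma does not involve graphs.

\begin{lemma}\label{l:parity}
Let $\EE$ be a family of non-empty subsets of a finite set $U$. Let $Y\subs U$ be such that $Z\cap Y\in\EE$ or $Z\sem Y\in\EE$ for every $Z\in\EE$.
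\begin{enumerate}[(i)]
\item If $U\in\EE$ and $\empt\ne Y\ne U$, then the number of laminar subfamilies of $\EE$ that have $U$ as a member is even.
\item If $Y\in\EE$, then the number of laminar subfamilies of $\EE$ is even.
\end{enumerate}
\end{lemma}
\begin{proof}
For $R\subs U$ let $\varphi(R)$ count the laminar subfamilies of $\EE$ that consist of subsets of $R$, and let $\psi(R)$ count those that consist of proper subsets of $R$. Then $\varphi(R)=2\psi(R)$ if $R\in\EE$, and $\varphi(R)=\psi(R)$ otherwise. Call $R$ {\em mixed} if it meets both $Y$ and $U\sem Y$. We prove by induction on $|R|$ that
\begin{equation}\label{e:psi}
\psi(R)\equiv\varphi(R\cap Y)\,\varphi(R\sem Y)\pmod 2\qquad\mbox{for every mixed }R .
\end{equation}
Note that if $R$ is a mixed member of $\EE$, then (\ref{e:psi}) makes $\psi(R)$ even. This is because $R\cap Y$ or $R\sem Y$ is in $\EE$, and $\varphi$ is even on $\EE$.

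Group the families counted by $\psi(R)$ according to their maximal members $Z_1,\dots,Z_k$. These are disjoint proper subsets of $R$, and their group has $\prod_j\psi(Z_j)$ families. If some $Z_j$ is mixed, this number is even by the induction hypothesis and the note above. The remaining groups consist exactly of the families with no mixed member. Such a family is the union of an arbitrary laminar subfamily on $R\cap Y$ and one on $R\sem Y$, so there are $\varphi(R\cap Y)\varphi(R\sem Y)$ of them. This proves (\ref{e:psi}).

In (i) the number in question is $\psi(U)$, and $U$ is a mixed member of $\EE$. In (ii) the number is $\varphi(U)$, and $\varphi(Y)$ is even. If $Y=U$ we are done. Otherwise $U$ is mixed, so $\psi(U)$ is even by (\ref{e:psi}), and hence so is $\varphi(U)$.
\end{proof}

A {\bf system} is a finite collection of pairs $(X_a,K_a)$, $a\in U$, of subsets of $V$. For $Z\subs U$ write $X_Z=\bigcup_{a\in Z}X_a$ and $K_Z=\bigcup_{a\in Z}K_a$. A non-empty set $Z\subs U$ is {\bf enclosed} (with respect to $\FF$) if $K_Z\subs M(X_Z)$. The system passes
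\begin{itemize}
\item the {\bf merge test} if the number of laminar families of enclosed sets that have $U$ as a member is odd;
\item the {\bf cover test} if the number of laminar families of enclosed sets is odd.
\end{itemize}
In particular, it passes the merge test if $U$ is the only enclosed set, and it passes the cover test if no set is enclosed. Other systems may pass as well. The next lemma shows that this does no harm.

\begin{lemma}\label{l:tests}
Consider a system with $\empt\ne X_a\subs K_a$ for all $a\in U$, and an edge set $J$ such that no member of $\FF^J$ splits any $K_a$.
\begin{enumerate}[(i)]
\item If the system passes the merge test, then no member of $\FF^J$ splits $K_U$.
\item If $T\subs X_U$ and the system passes the cover test, then $J$ covers $\FF$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $S\in\FF^J$ and $Y=\{a\in U:K_a\subs S\}$. Then $K_a\cap S=\empt$ for $a\notin Y$. We claim that the family $\EE$ of enclosed sets and $Y$ satisfy the assumption of Lemma~\ref{l:parity}. Let $Z\in\EE$ and $W=M(X_Z)$. Since $W$ contains $K_Z\neq\empt$, it is a member of $\FF$. The set $W\cap S$ contains $K_{Z\cap Y}$ and has the same terminals as $X_{Z\cap Y}$. So if $W\cap S\in\FF$, then $Z\cap Y$ is non-empty and enclosed. In the same way, if $W\sem S\in\FF$ then $Z\sem Y$ is enclosed. The claim follows from (\ref{e:P}).

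For (i), passing the merge test implies $U\in\EE$. If $S$ splits $K_U$ then $\empt\ne Y\ne U$, and Lemma~\ref{l:parity}(i) says that the test fails. For (ii), $T\subs X_U$ implies $S\cap T=X_Y\cap T$. Thus $Y\ne\empt$ and $K_Y\subs S\subs M(X_Y)$, so $Y\in\EE$. By Lemma~\ref{l:parity}(ii) the test fails. Hence if it is passed, $\FF^J$ has no member.
\end{proof}

\noindent
{\bf Plans.}
We now turn to the families $\FF_0,\dots,\FF_\ell$ of the theorem. Let $T_i,M_i,C_i$ be the objects defined above for $\FF_i$. From here on $T=\bigcup_iT_i$, so $|T|\le\sum_i|T_i|=\tau$. We may assume that $\tau\ge1$, that $p\le|E|$, and that $\FF_1,\dots,\FF_\ell$ are non-empty.

A {\bf plan} is a rooted forest with at most $7\tau$ vertices, called {\bf levels}, with the following data.
\begin{itemize}
\item Each leaf $a$ (a level without children) has a set $X_a$ and a node $t_a\in X_a$. The sets of the leaves partition $T$.
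\item Each other level $a$ is either a {\bf growth level}, with at least one child, or a {\bf contact level}, with exactly two children. Its set $X_a$ is the union of the sets of its children.
\end{itemize}
There are $2^{O(\tau\log\tau)}$ plans, and they can be listed within this time. Given a plan, we build a mixed graph $H$ whose nodes are the pairs $(v,a)$, where $v\in V$ and $a$ is a level. It has:
\begin{itemize}
\item {\bf priced arcs} $(u,a)\to(v,a)$ and $(v,a)\to(u,a)$ of cost $c_e$, for every edge $e=uv\in E$ and every level $a$;
\item {\bf closure arcs} $(u,a)\to(v,a)$, for every growth level $a$, $u\in M_0(X_a)$ and $v\in C_0(X_a,u)\sem\{u\}$;
\item {\bf lifting arcs} $(v,b)\to(v,a)$, for every $v\in V$ and every level $b$ with parent $a$;
\item undirected {\bf links} of colour $a$ between $(v,b)$ and $(v,b')$, for every $v\in V$ and every contact level $a$ with children $b,b'$.
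\end{itemize}
Only priced arcs have a cost. The nodes $(t_a,a)$, where $a$ is a leaf, are the {\bf sources}. A subgraph $Q$ of $H$ is {\bf supplied} if each of its nodes can be reached from a source by a directed path in $Q$; such paths do not use links. We call $Q$ a {\bf forest} if it has no cycle when directions are ignored and links are included.

For a subgraph $Q$ let $J(Q)\subs E$ be the set of edges that correspond to its priced arcs, and let
$$
K_a=\{v\in V:(v,b)\in Q\mbox{ for }b=a\mbox{ or for some descendant }b\mbox{ of }a\}.
$$
Any set of levels now gives a system of pairs $(X_a,K_a)$. We say that $Q$ is {\bf valid} if:
\begin{description}
\item[(V1)] $(t,a)\in Q$ for every leaf $a$ and every $t\in X_a$.
\item[(V2)] For every contact level $a$, $Q$ has a link of colour $a$.
\item[(V3)] The children of every growth level pass the merge test for $\FF_0$.
\item[(V4)] The roots of the plan pass the cover test for $\FF_0$.
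\item[(V5)] For every $i\ge1$, the leaves $a$ with $X_a\cap T_i\ne\empt$ pass the cover test for $\FF_i$.
\end{description}

Theorem~\ref{t:comb} reduces to three lemmas.

\begin{lemma}\label{l:sound}
For any plan, if $Q$ is supplied and valid then $J(Q)$ covers $\FF_0\cup\dots\cup\FF_\ell$.
\end{lemma}

\begin{lemma}\label{l:complete}
For any cover $J\subs E$ of $\FF_0\cup\dots\cup\FF_\ell$ there are a plan and a supplied valid forest whose priced arcs correspond to distinct edges of $J$.
\end{lemma}

\begin{lemma}\label{l:dp}
Given a plan, in time $2^{O(\tau\log\tau)}N^{O(1)}$ we can either find a supplied valid subgraph with at most $p$ priced arcs that costs no more than any supplied valid forest with at most $p$ priced arcs, or determine that there is no such forest.
\end{lemma}

The algorithm applies Lemma~\ref{l:dp} to every plan and returns the cheapest of the sets $J(Q)$ found. Each of these is a cover by Lemma~\ref{l:sound}, has at most $p$ edges, and costs at most $c(Q)$. If a cover with at most $p$ edges exists, apply Lemma~\ref{l:complete} to a cheapest one. For the resulting plan the algorithm finds a cover that is no more expensive. It remains to prove the three lemmas.

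\begin{proof}[Proof of Lemma~\ref{l:sound}]
Let $J=J(Q)$. By (V1), $\empt\ne X_a\subs K_a$ for every level $a$.

Let $a$ be a leaf. No arc enters level $a$ from another level, and all arcs within it are priced. Since $Q$ is supplied, $K_a$ lies in the connected component of $t_a$ in $(V,J)$. Hence every set that splits $K_a$ is covered by $J$. By (V5) and Lemma~\ref{l:tests}(ii), $J$ covers $\FF_i$ for every $i\ge1$.

We show by induction from the leaves that no member of $\FF_0^J$ splits any $K_a$. Let $a$ be a non-leaf level with set of children $U$, and let $S\in\FF_0^J$. First, $S$ does not split $K_U$. For a growth level this follows from (V3) and Lemma~\ref{l:tests}(i). For a contact level it holds since, by (V2), the sets of the two children intersect.

Now let $(v,a)\in Q$. A directed path in $Q$ from a source to $(v,a)$ enters level $a$ by a lifting arc, at a node $(w,a)$ with $w\in K_U$. It then uses only priced arcs and closure arcs of level $a$. We claim that every node of this last part is on the same side of $S$ as $K_U$. A priced arc does not change sides, since $J$ does not cover $S$. If a closure arc leaves $(u,a)$ and $u$ is on the side of $K_U$, then $S$ does not split $X_a\cup\{u\}$, because $X_a\subs K_U$. By Lemma~\ref{l:closure} it does not split $C_0(X_a,u)$, so this arc does not change sides either. Thus $S$ does not split $K_a$.

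Finally, by (V4) and Lemma~\ref{l:tests}(ii), $J$ covers $\FF_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:complete}]
We construct the plan and the forest $Q$ together. For each connected component $K$ of $(V,J)$ that meets $T$, create a leaf $a$ with $X_a=K\cap T$ and any $t_a\in X_a$. Add to $Q$, in level $a$, a spanning tree of this component directed away from $t_a$. Then $K_a=K$, and (V1) holds.

Condition (V5) holds because no set $Z$ of leaves is enclosed with respect to $\FF_i$, $i\ge1$. Otherwise $K_Z\subs M_i(X_Z)\in\FF_i$. The set $M_i(X_Z)\sem K_Z$ has no node of $T_i$, so it is not in $\FF_i$, and the disjointness property gives $K_Z\in\FF_i$. But $K_Z$ is a union of components of $(V,J)$ and so is not covered by $J$, a contradiction.

In the rest of the proof, ``enclosed'' refers to $\FF_0$. We add levels in iterations. Between iterations the following will hold:
\begin{itemize}
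\item the sets $K_b$ of the current roots are pairwise disjoint, and $(v,b)\in Q$ for every root $b$ and $v\in K_b$;
\item every edge of $J(Q)$ has both ends in the set $K_b$ of a single root;
\item no arc or link of $Q$ joins levels that lie in different trees of the plan.
\end{itemize}
If no set of roots is enclosed we stop, and (V4) holds. Otherwise let $Z$ be an inclusion minimal enclosed set of roots. Create a growth level $a$ with set of children $Z$. By minimality these children pass the merge test, and their sets $K_b$ will not change later, so (V3) holds for $a$. For each $b\in Z$ and $v\in K_b$, add to $Q$ the node $(v,a)$ and the lifting arc from $(v,b)$.

Next we grow $K_a$. As long as $K_a$ is disjoint from the sets of the other roots, look for an arc $(u,a)\to(v,a)$ with $u\in K_a$ and $v\notin K_a$ that is a closure arc or a priced arc of an edge of $J$. Add it to $Q$ together with its head. This ends in one of two ways.
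\begin{enumerate}[(a)]
\item The last node $v$ added to $K_a$ lies in $K_b$ for another root $b$. Create a contact level $a'$ with children $a,b$, and add the link between $(v,a)$ and $(v,b)$; this gives (V2) for $a'$. For each $w\in K_a\cup K_b$ add the node $(w,a')$ and exactly one lifting arc that enters it from a node of $Q$.
\item There is no such arc. Then $J$ does not cover $K_a$, and $\{a\}$ is not enclosed. Indeed, if $K_a\subs M_0(X_a)$, then $K_a$ would be the union of the sets $C_0(X_a,u)$, $u\in K_a$, and so would be a member of $\FF_0$.
\end{enumerate}
In both cases the three invariants are restored.

Every node of $Q$ other than a source was added together with a single arc, which enters it from an earlier node. Every link was added between two trees of the plan that $Q$ did not yet connect. Hence $Q$ is a supplied forest. No edge of $J$ is used twice: when a priced arc is added in level $a$, its edge covers the current set $K_a$, while no edge used before does.

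To count the levels, consider twice the number of roots plus the number of roots $b$ for which $\{b\}$ is enclosed. Initially this potential is at most $3\tau$. If $|Z|\ge2$ or case (a) occurs, then at least two roots are replaced by one. Otherwise an enclosed root is replaced by one that is not enclosed. So the potential drops in every iteration. There are at most $3\tau$ iterations, and thus at most $\tau+2\cdot3\tau=7\tau$ levels.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:dp}]
We first write validity as a short sum, and then run a dynamic program.

\medskip\noindent
{\em Step 1: Expanding the tests.}
For a set $B$ of nodes and links of $H$, let $\chi_B(Q)=1$ if $Q$ contains no element of $B$, and $\chi_B(Q)=0$ otherwise. We compute in $GF(2)$. Note that $\chi_B\chi_{B'}=\chi_{B\cup B'}$ and $\chi_\empt=1$. We claim that we can list sets $B_1,\dots,B_r$, with $r=2^{O(\tau\log\tau)}$, such that
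\begin{equation}\label{e:valid}
Q\mbox{ is valid}\iff\sum_{j=1}^r\chi_{B_j}(Q)=1 .
\end{equation}
Each of the at most $8\tau$ conditions in (V1) and (V2) says that $Q$ meets some set $B$, so its indicator is $\chi_\empt+\chi_B$. The indicator of ``$Z$ is enclosed with respect to $\FF_i$'' is $\chi_B$, where $B$ consists of the nodes $(v,b)$ such that $v\notin M_i(X_Z)$ and $b$ is in $Z$ or is a descendant of a level in $Z$. Hence the indicator of a test on a set $U$ of $d$ levels is
$$
\sum_{\LL}\ \prod_{Z\in\LL}[Z\mbox{ is enclosed}],
$$
where $\LL$ ranges over the laminar families of non-empty subsets of $U$ (with $U\in\LL$ for the merge test). Each product is a single function $\chi_B$.

A laminar family on $d$ elements has fewer than $2d$ members. It is determined by its inclusion forest and by the smallest member, if any, that contains each element. So the sum has at most $(2d)^{4d}$ terms. The values of $d$ add up to at most $7\tau$ in (V3) and (V4), and to at most $\sum_i|T_i|=\tau$ in (V5). Multiplying all the indicators and expanding gives (\ref{e:valid}). The sets $B_j$ are computed by Lemma~\ref{l:closure}.

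Let $\chi(Q)=(\chi_{B_1}(Q),\dots,\chi_{B_r}(Q))$. Then $\chi(Q\cup Q')$ is the coordinatewise product of $\chi(Q)$ and $\chi(Q')$, and this product is bilinear.

\medskip\noindent
{\em Step 2: Small representing collections.}
For a node $x$ of $H$, call $Q$ {\em $x$-supplied} if it is supplied when $x$ is treated as an additional source. For every node $x$ and every $0\le q\le p$ we consider three {\em types} of subgraphs with at most $q$ priced arcs:
\begin{itemize}
\item type $(q)$: the supplied subgraphs;
\item type $(q,x,1)$: the supplied subgraphs that contain $x$;
\item type $(q,x,0)$: the $x$-supplied subgraphs that contain $x$.
\end{itemize}
A subgraph may have many types, and they are easy to test. A collection $\PP$ {\em represents $Q$ in a type} if $\chi(Q)$ is a sum of vectors $\chi(P)$, where each $P\in\PP$ has this type and $c(P)\le c(Q)$.

Following \cite{BCKN}, we {\em reduce} a collection as follows. For each type, scan the members of this type in order of non-decreasing cost, and mark a member if its vector is linearly independent of those marked earlier in this scan. Then discard the members that were never marked. At most $r$ members are marked per type. Each member of a type is represented in that type by the marked ones, so whatever was represented before the reduction is still represented after it.

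Let $\PP_1$ consist of the subgraphs with one node. Obtain $\PP_{k+1}$ by reducing the collection of all subgraphs $P\cup P'$ and $P\cup P'\cup\{g\}$, where $P,P'\in\PP_k$ (possibly $P=P'$) and $g$ is an arc or a link with both ends in $P\cup P'$. We stop at $k=|V(H)|$. The total time is polynomial in $r$ and the size of $H$.

\medskip\noindent
{\em Step 3: Correctness.}
We prove by induction on $k$ that $\PP_k$ represents every tree with at most $k$ nodes in each of its types $(q,x,\sigma)$, and every non-empty forest with at most $k$ nodes in each of its types $(q)$. This is clear for $k=1$. As $P=P'$ is allowed, $\PP_{k+1}$ represents everything that $\PP_k$ does.

Let $Q$ be a tree of type $(q,x,\sigma)$ with $k+1\geq 2$ nodes. Let $g$ be an arc or link of $Q$ between $x$ and another node $y$. Deleting $g$ leaves two trees $Q_x\ni x$ and $Q_y\ni y$, say with $q_x$ and $q_y$ priced arcs. They have the following types.
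\begin{center}
\begin{tabular}{|l|c|c|}\hline
$g$ & type of $Q_x$ & type of $Q_y$\\\hline
a link & $(q_x,x,\sigma)$ & $(q_y,y,1)$\\\hline
an arc $x\to y$ & $(q_x,x,\sigma)$ & $(q_y,y,0)$\\\hline
an arc $y\to x$ & $(q_x,x,0)$ & $(q_y,y,1)$\\\hline
\end{tabular}
\end{center}
Indeed, a directed path of $Q$ can pass from one of the two trees to the other only along $g$ and in its direction. Conversely, let $P,P'$ be any subgraphs, possibly overlapping, that have the two types in the relevant row. Then $P\cup P'\cup\{g\}$ has type $(q,x,\sigma)$; in the last row it is supplied, and so has this type for both values of $\sigma$.

By induction, $\chi(Q_x)$ is a sum of vectors $\chi(P)$ and $\chi(Q_y)$ is a sum of vectors $\chi(P')$, where $P,P'\in\PP_k$ have these types, $c(P)\le c(Q_x)$ and $c(P')\le c(Q_y)$. By bilinearity, $\chi(Q)$ is the sum of $\chi(P\cup P'\cup\{g\})$ over all these pairs. Each of these subgraphs costs at most $c(Q)$. Hence $\PP_{k+1}$ represents $Q$ in type $(q,x,\sigma)$.

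Now let $Q$ be a forest of type $(q)$ with $k+1$ nodes. If $Q$ is a tree, apply the above with $\sigma=1$ and any node $x$ of $Q$. Otherwise $Q$ is the disjoint union of two smaller non-empty supplied forests, and the same argument applies with the subgraphs $P\cup P'$. This completes the induction.

We return the cheapest valid member of type $(p)$ in the last collection, if there is one. Suppose that $Q$ is a supplied valid forest with at most $p$ priced arcs. It is non-empty by (V1), and by (\ref{e:valid}) the coordinates of $\chi(Q)$ sum to $1$. The same must then hold for at least one of the subgraphs that represent $Q$ in type $(p)$. That subgraph is valid by (\ref{e:valid}), and it costs at most $c(Q)$.
\end{proof}

This completes the proof of Theorem~\ref{t:comb}. Theorem~\ref{t:main} is the case $\ell=0$ and $p=|E|$.

\section{Concluding remarks}\label{s:concl}

We showed that semi-uncrossable families given by a core oracle can be covered optimally in time FPT in the number of cores. This remains true when they are combined with disjointness compliable semi-uncrossable families, and the cores of all the families are counted.

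The proof uses semi-uncrossability in two ways: through (\ref{e:P}), and to show that members with the same terminals are closed under union. Property (\ref{e:P}) alone is not enough. The family $\{S:r\in S,\ |S|<k\}$ satisfies it and has one core, yet covering it is the NP-hard rooted $k$-{\sc MST} problem \cite{RSM}. On the other hand, the pliable families of \cite{BCGI} have the union property but need not satisfy (\ref{e:P}). We do not know whether they are FPT in the number of cores.

Our running time may not be optimal. Since {\sc Steiner Tree} is a special case, time $2^{o(\tau)}N^{O(1)}$ is impossible under the Exponential Time Hypothesis. We leave open whether $2^{O(\tau)}N^{O(1)}$ can be achieved, even for uncrossable families.

\end{document}
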